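\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Policy Size as a Norm:\\ POMDP Planning with Kernel Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario-based planning for partially observable Markov decision processes
(POMDPs) is guaranteed to do nearly as well as any small policy tree. With
continuous sensors, however, histories never repeat, and no small tree reacts to
them. We show that tree size is a special case of a squared Hilbert-space norm,
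and that the guarantee extends to the size induced by any normalized kernel on
histories. Let the horizon be $D$ and total rewards lie in $[0,1]$. For a finite
action set $A$, one pass over $K$ scenario trees gives expected regret
$\sqrt{2s\ln(|A|K)/K}$ against every policy of size at most $s$. If size is instead
measured relative to a randomized default policy, then
$\tilde O(Ds/\epsilon^2)$ rollouts and time polynomial in $D$, $s$ and $1/\epsilon$ give
expected regret $\epsilon$, for arbitrary state, action and observation spaces.
Neither result needs observation likelihoods or any assumption on the dynamics or
the value function. Size can be exponential in $D$, but we bound it for a
standard nonconvex class: softmax corrections to the default policy, over finitely
many actions, with $n$ bounded features and weights at most $B$. Suppose their
logit ranges are at most $1/2$ per step and have squared sum at most $\Lambda$ per
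trajectory. We then match the globally best correction, within $\epsilon$ in
expectation, in time $|A|(2nDB)^{O(\Lambda+\ln(1/\epsilon))}$, although finding
near-best weights is NP-hard.
\end{abstract}

\section{Introduction}

An agent that acts on noisy and incomplete sensor data is commonly modeled as a
partially observable Markov decision process (POMDP). Optimal planning in this
model is intractable \citep{PT87}: there are too many states to enumerate, and too
many histories. The DESPOT algorithm \citep{Som13,Ye17} meets both difficulties by
sampling. It fixes the random numbers of a simulator in $K$ \emph{scenarios},
replays all action sequences in each, and returns the policy tree with the best
average reward after a penalty for its size. Its guarantee assumes nothing about
the POMDP. Whenever a good policy tree with $s$ nodes exists, about $s$ scenarios,
up to logarithmic factors and for fixed accuracy, suffice to do nearly as well.

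This guarantee has two weaknesses. First, a policy tree treats distinct histories
as unrelated. With a camera or a range finder, even a rule as simple as ``turn if
the wall is near'' needs an enormous tree. \citet{Ye17} name large observation
spaces as a major challenge for this reason. Second, a small policy saves
scenarios, but the worst-case search time stays exponential in the horizon $D$.

This paper addresses both weaknesses, starting from one observation. Describe a
policy by the probability with which it plays each action sequence, as a function
of the observations. For a policy tree, this function is the indicator of its
nodes, so \emph{the size of the tree is the squared Euclidean norm of the function}.
The Euclidean norm belongs to the kernel under which distinct histories are
orthogonal. Any other kernel gives another notion of size, under which similar
histories can share a decision. The difficulty is computational. Once histories
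share decisions, dynamic programming no longer applies, and the value is a
nonconvex function of the decision rules.

We prove three main results.
\begin{itemize}
\item For finite $A$ and any normalized kernel, $K$ scenarios give expected regret
$\sqrt{2s\ln(|A|K)/K}$ against every policy of size $s$
(Theorem~\ref{th:scenario}). The bound does not otherwise depend on the horizon,
the states or the observations. The time is polynomial in the total size of the
scenario trees. One choice of kernel recovers a bound of DESPOT's form, without
its dependence on the number of observations.

\item If size is measured relative to a randomized default policy, the whole
computation is polynomial in the horizon and the size
(Theorem~\ref{th:rollout}). The planner only runs the default policy and samples
actions from it, so actions may be continuous too. The cost of exploration does
not vanish. It becomes part of the size of the competing policy.

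\item Softmax feedback corrections with small logits and bounded total energy have
polynomial relative size, for fixed accuracy. For finite $A$, this gives a
polynomial-time approximation scheme for competing with \emph{all} parameters in
such a trust region, in every POMDP (Theorem~\ref{th:softmax}). To our knowledge,
it is the first polynomial-time global guarantee for this class that assumes
nothing about the environment or its value functions.
\end{itemize}
Our planners do not return a member of the class they compete with. For the
softmax class this is necessary, unless $\mathrm{P}=\mathrm{NP}$ (or
$\mathrm{RP}=\mathrm{NP}$, for randomized planners).

Section~\ref{sec:background} gives the background and related work.
Section~\ref{sec:size} defines policy size and states the first two results, and
Section~\ref{sec:planning} presents the algorithms. Section~\ref{sec:small} bounds
the size of several policy classes. Section~\ref{sec:lower} gives lower bounds and
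a partial converse. Sections~\ref{sec:discussion} and~\ref{sec:conclusions}
discuss limitations and conclude.

\section{Background}\label{sec:background}

\subsection{Online POMDP Planning}

We plan for $D$ steps from the current belief. The state space, the action space
$A$ and the observation space $Z$ are standard Borel spaces, and all functions and
kernels are assumed measurable. At time $t\in\{0,\dots,D-1\}$, the agent knows the
history $h_t=(a_0,z_1,\dots,a_{t-1},z_t)$, and a policy $\pi$ draws $a_t$ from
$\pi(\cdot\mid h_t)$. The total reward $R$ of an episode lies in $[0,1]$, and
$V(\pi)$ is its expectation. A discounted problem with rewards in $[0,R_{\max}]$
takes this form after scaling by $(1-\gamma)/R_{\max}$, at a truncation cost of at
most $\gamma^D$. The planner has a simulator that starts from the current belief.
It sees simulated observations and rewards, but no likelihoods.

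When $A$ is finite, the \emph{action tree} $\T$ consists of the action sequences of
length at most $D$. We allow $A$ to include a terminal action that hands control
to a fixed policy for the rest of the episode. Sequences ending in that action are
leaves of $\T$. We name an edge by the sequence $e=\alpha a$ at its lower end, and
write $\emptyset$ for the root. A \emph{scenario} $\phi$ fixes the start state and
all random numbers of the simulator. It determines a history $h_\alpha(\phi)$ at each
internal node $\alpha$ and a total reward $R_\sigma(\phi)$ at each leaf $\sigma$.

The \emph{realization plan} of $\pi$ is
$q^\pi(h_t,a_t)=\prod_{i\le t}\pi(a_i\mid h_i)$. In a scenario, put
$q^\pi_{\alpha a}=q^\pi(h_\alpha(\phi),a)$ and $q^\pi_\emptyset=1$. These numbers form a
unit flow on $\T$, and the value is linear in them:
\begin{equation}\label{eq:flow}
\sum_{a}q^\pi_{\alpha a}=q^\pi_\alpha,\qquad
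V(\pi)=\E_\phi\sum_\sigma q^\pi_\sigma R_\sigma .
\end{equation}

\subsection{Related Work}

\citet{KMN99} and \citet{NJ00} bound the number of scenarios needed to evaluate all
policies in a class, but give no efficient way to find the best one. DESPOT solves
this optimization for policy trees by dynamic programming. We keep its form of
guarantee and extend it to classes for which that dynamic program is unavailable.

Online planners for large observation spaces usually weight particles by
likelihoods \citep{SK18,Garg19}. Their analyses compare against the optimal
policy, a stronger benchmark than ours, under assumptions on the model.
\citet{Lim23} assume a bounded R\'enyi divergence, and \citet{KI26} assume bounded
likelihoods and geometric conditions on the observations. \citet{GMR22} plan in
quasipolynomial time for explicit POMDPs with informative observations.
\citet{Nish12} use kernels to represent beliefs and Bellman equations, whereas we
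use them to measure the competing policy.

Global guarantees for policy search rely on conditions that link the policy class
to the environment, such as closure under policy improvement or small
approximation error for action values \citep{KL02,Bag03,Agar21}.
\citet{KLS25} show that several such methods fail without them. Trust-region
methods \citep{Schul15} optimize a local approximation of the value. Density-ratio
methods \citep{Zhan22} resemble our second algorithm, but their flow constraints
involve the unknown transitions and are enforced through an assumed class of value
functions. On histories, the constraints involve only the default policy and can
be checked directly.

Our tools have several sources. Realization plans come from game theory
\citep{vS96}, as does the splitting of regret over decision points \citep{Zink07}.
With orthogonal histories, our first algorithm is a form of multiplicative weights
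over trees \citep{HS97,Far22}, and its local guarantee is a matrix analogue of that
for specialists \citep{Freund97}. Matrix multiplicative updates and their kernel
form are due to \citet{Tsuda05} and \citet{KW07}. \citet{HKS12} use them for
improper learning, and \citet{MBR20} study kernel sums of squares as models of
nonnegative functions. Enlarging a nonconvex class to a space of polynomials
follows \citet{KKMS08} and \citet{SSS11}. Our contribution is to make these ideas
work across a sequence of decisions.

\section{Kernel Policy Size}\label{sec:size}

A \emph{feature map} $\Phi$ takes values in the unit sphere of a real Hilbert space.
We use it only through its kernel $k(x,x')=\ip{\Phi(x)}{\Phi(x')}$. A map into the
unit ball is converted into one by adding a padding coordinate. If
$U=\sum_i u_iu_i^\top$ is a positive semidefinite operator of finite rank, then
\[
\ip{\Phi(x)}{U\Phi(x)}=\sum_i\ip{u_i}{\Phi(x)}^2,\qquad \tr U=\sum_i\|u_i\|^2 .
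\]
We describe policies by such sums of squares and charge for the trace.

Let $A$ be finite and $\Phi$ a feature map on histories. A \emph{representation} of
$\pi$ assigns such an operator $U_e$ to each edge of $\T$. With
$g_{\alpha a}=\ip{\Phi(h_\alpha)}{U_{\alpha a}\Phi(h_\alpha)}$, its \emph{size} and
\emph{error} are
\[
s=\sum_e\tr U_e,\qquad \delta=\E_\phi\sum_e|g_e-q^\pi_e| .
\]
For a deterministic policy, $q^\pi_e=(q^\pi_e)^2$. If each $q^\pi_e$ lies in the
reproducing kernel Hilbert space, we may therefore take $\delta=0$ and
$s=\sum_e\|q^\pi_e\|_k^2$. If distinct histories are orthogonal, this counts the
histories at which $\pi$ makes a decision.

\begin{theorem}\label{th:scenario}
Let $A$ be finite, $\eta>0$ and $K\ge1$. From $K$ independent scenarios,
Algorithm~\ref{alg:scenario} computes a policy $\hat\pi$ in time $O(|\T|K^4)$. For
every policy $\pi$ with a representation of size $s$ and error $\delta$,
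\[
\E V(\hat\pi)\ \ge\ \Bigl(1-\frac\eta2\Bigr)V(\pi)-\delta-\frac{s\ln(|A|K)}{\eta K}.
\]
If $\delta=0$, then for each $\tau\in(0,1)$, with probability at least $1-\tau$,
\[
V(\hat\pi)\ \ge\ (1-\eta)V(\pi)-\frac{s\ln(|A|K)+2\ln(2/\tau)}{\eta K}.
\]
\end{theorem}

Proofs are collected in the appendix. The algorithm is not told $\pi$, $s$ or
$\delta$. It attains the best regularized value over all policies and all their
representations. If $s$ is known, then $\eta=\sqrt{2s\ln(|A|K)/K}$ gives expected
regret at most $\delta+\sqrt{2s\ln(|A|K)/K}$. Although the action tree is
exponentially large, its unused branches cost no scenarios.

They do cost time. To avoid this, we measure a policy by how it differs from a
randomized \emph{default policy} $\pi_0$. Now $A$ is arbitrary, and $\Phi$ is a feature
map on pairs $(h,a)$, so that it can also relate different action sequences. Write
$\E_0$ for expectation under $\pi_0$. For a policy $\pi$ that has a density with
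respect to $\pi_0$ at each history, let
\[
\rho_t(h_t,a_t)=\prod_{i\le t}\frac{d\pi}{d\pi_0}(a_i\mid h_i).
\]
A \emph{relative representation} of $\pi$ consists of positive semidefinite
finite-rank operators $U_0,\dots,U_{D-1}$. Put
$g_t=\ip{\Phi(h_t,a_t)}{U_t\Phi(h_t,a_t)}$, $\bar g_t=\E_0[g_t\mid h_t]$ and $g_{-1}=1$.
Its size and error are
\begin{equation}\label{eq:relerr}
s=\sum_t\tr U_t,\qquad
\delta=\E_0|g_{D-1}-\rho_{D-1}|+\sum_{t=0}^{D-1}\E_0|\bar g_t-g_{t-1}| .
\end{equation}
The error is zero if $g_t=\rho_t$ for all $t$. In general it measures the mismatch at
the last step and the failure to conserve probability along the way.

\begin{theorem}\label{th:rollout}
Let $0<\eta\le1/2$ and $K\ge1$. From $K$ rollouts of $\pi_0$, with $K$ actions sampled
from $\pi_0$ at each visited history, Algorithm~\ref{alg:rollout} computes a policy
$\hat\pi$ in time $O(DK^7)$. For every policy $\pi$ with a relative representation of
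size $s$ and error $\delta$,
\[
\E V(\hat\pi)\ \ge\ V(\pi)-\delta-9\eta D-\frac{3(s+1)\ln(2DK)}{\eta K}.
\]
\end{theorem}

Taking $\eta=\epsilon/(18D)$, we see that $K=\tilde O(D(s+1)/\epsilon^2)$ rollouts give
expected regret at most $\delta+\epsilon$. Planning time is thus polynomial in the
size of the competing policy. Since $g_t\le\tr U_t$, a policy that relies on action
sequences that $\pi_0$ rarely tries has large relative size. For example, with a
uniform default and orthogonal features, a deterministic policy has an exact
representation of size $\sum_h|A|^{1+\operatorname{depth}(h)}$, summed over the
histories at which it makes a decision.

\section{Planning with Kernel Regularization}\label{sec:planning}

Both algorithms keep symmetric operators $S$ and score a choice by
$\ip{\Phi}{e^S\Phi}$. Each update credits a choice with a number attached to its
outcome and debits it with a number attached to its starting point. Along the flow
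of any competing policy, these terms cancel, except at the start and the end. Both
algorithms return a \emph{uniform mixture}: an index $j$ is drawn once, and $\pi_j$ is
followed for the whole episode.

\subsection{Backup on Scenario Trees}

Algorithm~\ref{alg:scenario} keeps one operator per edge of $\T$. It evaluates the
current policy on a new scenario by a bottom-up pass. At every node, it then
favors the actions that did better than the node's average. The update extends to
other histories according to their similarity to the one just seen.

\begin{algorithm}[t]
\caption{\textsc{ScenarioPlan}$(K,\eta)$}\label{alg:scenario}
\begin{algorithmic}[1]
\STATE $S_e\gets0$ for every edge $e$ of $\T$.
\FOR{$j=1,\dots,K$}
\STATE Define $\pi_j(a\mid h)\propto\ip{\Phi(h)}{e^{S_{\alpha a}}\Phi(h)}$, where $\alpha$ is
the action sequence of $h$.
\STATE Sample a scenario. Set $w_\sigma\gets1+\eta R_\sigma$ at every leaf.
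\STATE From the leaves upward, set $w_\alpha\gets\sum_a\pi_j(a\mid h_\alpha)\,w_{\alpha a}$.
\STATE For every edge, set $c_{\alpha a}\gets\ln(w_{\alpha a}/w_\alpha)$ and
$S_{\alpha a}\gets S_{\alpha a}+c_{\alpha a}\Phi(h_\alpha)\Phi(h_\alpha)^\top$.
\ENDFOR
\RETURN the uniform mixture of $\pi_1,\dots,\pi_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Learning from the Default Policy}

Bounded positive functions $f=(f_0,\dots,f_{D-1})$ define a \emph{resampling policy}
$\pi_f$. At $h_t$, it draws $K$ independent candidates $a^1,\dots,a^K$ from
$\pi_0(\cdot\mid h_t)$ and plays $a^i$ with probability proportional to $f_t(h_t,a^i)$.
A \emph{rollout} draws candidates in the same way, but plays a uniformly random one,
so its trajectory has the law of $\pi_0$. Given a rollout, define
\[
F_{-1}=1,\qquad F_t=f_t(h_t,a_t),\qquad \bar F_t=\frac1K\sum_i f_t(h_t,a^i),
\]
\begin{equation}\label{eq:J}
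J(f)=R\,F_{D-1}-\sum_{t=0}^{D-1}(\bar F_t-F_{t-1})_+ .
\end{equation}
The first term treats $F_{D-1}$ as an importance weight. The second charges for
probability that $f$ creates from one step to the next. The function $J$ is concave
in $f$, and Algorithm~\ref{alg:rollout} ascends it by multiplicative updates.

\begin{algorithm}[t]
\caption{\textsc{RolloutPlan}$(K,\eta)$}\label{alg:rollout}
\begin{algorithmic}[1]
\STATE $\kappa\gets1/(DK^2)$, and $S_t\gets0$ for $t=0,\dots,D-1$.
\FOR{$j=1,\dots,K$}
\STATE Define $f^j_t(h,a)=\kappa\ip{\Phi(h,a)}{e^{S_t}\Phi(h,a)}$ and $\pi_j=\pi_{f^j}$.
\STATE Perform a rollout and compute $F_t$ and $\bar F_t$ for $f^j$.
\STATE Set $v_t\gets\mathbf 1[\bar F_t>F_{t-1}]$ for $t<D$, and $v_D\gets R$.
\FOR{$t=0,\dots,D-1$}
\STATE $P_t\gets\Phi(h_t,a_t)\Phi(h_t,a_t)^\top$ and
$\bar P_t\gets\frac1K\sum_i\Phi(h_t,a^i)\Phi(h_t,a^i)^\top$.
\STATE $X_t\gets\eta(v_{t+1}P_t-v_t\bar P_t)$ and $S_t\gets S_t+\ln(I+X_t)$.
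\ENDFOR
\ENDFOR
\RETURN the uniform mixture of $\pi_1,\dots,\pi_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Running Time}

We count real arithmetic operations, kernel evaluations, simulator steps and draws
from $\pi_0$ at unit cost. We charge $O(r^3)$ for the exponential or logarithm of a
symmetric $r\times r$ matrix. Each operator $S$ vanishes on the orthogonal complement
of the feature vectors used to update it. We keep an orthonormal basis of their
span, computed from kernel values by the Gram--Schmidt process. If $y$ is the
projection of a new vector $\Phi$ onto the span, then
$\ip{\Phi}{e^S\Phi}=\ip{y}{e^Sy}+1-\|y\|^2$. The span has dimension at most $K$ in
Algorithm~\ref{alg:scenario} and $K^2$ in Algorithm~\ref{alg:rollout}. This gives the
stated running times. Executing $\hat\pi$ takes time $O(|A|K^3)$ and $O(K^6)$ per
step, respectively.

\subsection{Analysis}

Each theorem rests on one lemma. The first holds at every node for every sequence
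of scenarios. No union bound over $\T$ is needed, which is why the horizon is
absent from the regret bound in Theorem~\ref{th:scenario}.

\begin{lemma}\label{lem:spectral}
At the end of Algorithm~\ref{alg:scenario}, $S_e\preceq\ln(|A|K)\,I$ for every edge $e$.
\end{lemma}

The second says that the charge in \eqref{eq:J} covers all the reward that an
inconsistent $f$ could falsely claim.

\begin{lemma}\label{lem:round}
For all bounded positive $f$, $V(\pi_f)\ge\E J(f)$.
\end{lemma}

\section{Policies of Small Size}\label{sec:small}

\subsection{Policy Trees and Continuous Observations}

A \emph{DESPOT policy} is a tree of histories with $|\pi|$ internal nodes. It plays the
terminal hand-over action as soon as the history is not an internal node.

A \emph{test tree} has test nodes, which branch on a $\{0,1\}$-valued function of the
current history, and action nodes, which play an action and advance time. Fix a
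feature map $\Phi_0$ on histories, with kernel $k_0$, such as a learned embedding of
the latest image. A test is \emph{$(B,\delta')$-linear} if, for some $\|u\|\le B$, the
number $\ip{u}{\Phi_0(h)}$ lies in $[0,1]$ and within $\delta'$ of the test, almost
surely under every action sequence.

\begin{proposition}\label{prop:trees}
Let $A$ be finite.
\begin{enumerate}
\item There is a kernel under which every DESPOT policy has a representation of
size at most $6|\pi|+1$ and error $0$.
\item There is a kernel, computed from at most $D$ values of $k_0$, with the following
property. Every test tree with $m$ action nodes and at most $d$ tests per path, all
$(B,\delta')$-linear, has a representation of size at most $2m(2D(B^2+1))^d$ and error
at most $2md\delta'$.
\item Let $\mu,\delta'\in(0,1/2)$ and $\|u\|\le1$. If $|\ip u{\Phi_0(h)}|\ge\mu$ almost surely
under every action sequence, then the test $\mathbf 1[\ip u{\Phi_0(h)}>0]$ is
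$((1/\delta')^{O(1/\mu)},\delta')$-linear for the kernel $1/(2-k_0)$.
\item If $Z$ is a Euclidean space, then with a Gaussian kernel on observation sequences
and $\eta=K^{-1/2}$, Algorithm~\ref{alg:scenario} satisfies
$\E V(\hat\pi)\to\sup_\pi V(\pi)$ as $K\to\infty$, in every POMDP.
\end{enumerate}
\end{proposition}

Part~1 and Theorem~\ref{th:scenario} give a bound of the same form as Theorem~3.2 of
\citet{Ye17}, with $\ln(|A|K)$ in place of $\ln(KD|A||Z|)$. Parts~2 and~3 cover trees
that apply a fixed number of unknown linear classifiers of fixed margin on each
path. Polynomially many scenarios suffice for these, in any dimension.

\subsection{Softmax Feedback}

We now consider policies that use feedback at every step. Let $A$ be finite, and let
$\xi(h,a)\in[-1,1]^n$ be arbitrary features of the history and the action. We assume
that $\xi$ and the probabilities of $\pi_0$ can be evaluated, at unit cost per entry.
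For $\theta\in\mathbb R^n$, define
\[
\pi_\theta(a\mid h)\propto\pi_0(a\mid h)\,e^{\ip\theta{\xi(h,a)}},\qquad
\beta_\theta(h)=\max_a\ip\theta{\xi(h,a)}-\min_a\ip\theta{\xi(h,a)} .
\]
For $B\ge1$ and $\Lambda\ge0$, the \emph{trust region} $\Theta(B,\Lambda)$ contains those $\theta$
with $\|\theta\|_\infty\le B$ such that, almost surely under $\pi_0$,
\[
\beta_\theta(h_t)\le\tfrac12\ \text{ for all }t,\qquad\text{and}\qquad
\sum_t\beta_\theta(h_t)^2\le\Lambda .
\]
We call the last sum the \emph{energy}. The region allows corrections of order
$\sqrt{\Lambda/D}$ at every step, or larger ones at a few steps that depend on the
observations. Even for constant $\Lambda$, such corrections can change the value by a
constant.

\begin{theorem}\label{th:softmax}
In this setting, let $0<\epsilon\le1/2$. With an explicit feature map,
Algorithm~\ref{alg:rollout} runs in total time
$|A|\,(2nDB)^{O(\Lambda+\ln(1/\epsilon))}$ and, in every POMDP, returns $\hat\pi$ with
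\[
\E V(\hat\pi)\ \ge\ \sup_{\theta\in\Theta(B,\Lambda)}V(\pi_\theta)-\epsilon .
\]
\end{theorem}

The features are the Taylor coefficients of $\sqrt{\rho_t}$ as a function of $\theta$, up
to degree $O(\Lambda+\ln(1/\epsilon))$. The coefficients of degree one are, up to a factor
of two, the score functions used by policy gradient methods. The main point of the
proof is that the degree need not grow with $D$. Truncating the series violates
conservation of probability at each step, but only in proportion to the energy
spent at that step. The planner never needs to test whether a parameter lies in
$\Theta(B,\Lambda)$.

\section{Lower Bounds}\label{sec:lower}

This section adapts standard arguments from learning theory to show which parts of
our bounds are needed. First, the rate $\sqrt{s/K}$ in Theorems~\ref{th:scenario}
and~\ref{th:rollout} is optimal for fixed $D$, up to logarithmic factors.

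\begin{proposition}\label{prop:samples}
For all $m,K\ge1$, there is a family of two-action POMDPs with $D=2$, with common
feature maps and a uniform default policy, for which the following holds. Each
member has an optimal policy with an exact representation of size $m+1$ and an exact
relative representation of size $2m+1$. Every planner that sees only the
observations and rewards of $K$ scenario trees has expected regret at least
$\frac12\min\{\frac14,\sqrt{m/(32K)}\}$ on some member.
\end{proposition}

To discuss computation, we use a model of policy search. Let $A$ and $Z$ be finite,
with no terminal action. A \emph{query} is a function $Q$ of $(h_{D-1},a_{D-1})$ whose
values $Q_\sigma$ at the leaves satisfy $\sum_\sigma|Q_\sigma|\le1$ for every assignment of
observations to the action tree. A valid answer is any number within $\tau$ of
$\E_\phi\sum_\sigma Q_\sigma(R_\sigma-\frac12)$. By \eqref{eq:flow}, queries can estimate the
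value of any policy and, after scaling, any coordinate of a policy gradient. An
\emph{$(m,\tau)$-search planner} is a deterministic algorithm that makes at most $m$
adaptive queries and outputs a policy. It must succeed for all valid answers.

\begin{proposition}\label{prop:hard}
In the setting of Theorem~\ref{th:softmax}, with two actions and $B=1$:
\begin{enumerate}
\item For some constant $\epsilon>0$, finding an $\epsilon$-optimal $\theta$ in
$\Theta(1,\frac12)$ is NP-hard for explicit POMDPs with $D=3$.
\item For integers $d,r\ge1$, let $D=d+1$, $n=rd$, $\Lambda=d/4$ and
$\epsilon=\frac14\tanh^d(\frac14)$. There are features and a default policy for which
every $(m,\tau)$-search planner that has regret at most $\epsilon$ against
$\Theta(1,\Lambda)$ in all POMDPs satisfies $m/\tau^2\ge4r^d-1/\epsilon^2$.
\end{enumerate}
\end{proposition}

So search planners cannot improve the order of the exponent in
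Theorem~\ref{th:softmax} on this family, where $\Lambda$ and $\ln(1/\epsilon)$ are
comparable. The next result is a partial converse to Theorem~\ref{th:scenario}. For
deterministic policy classes, a sufficiently accurate search planner always yields a
kernel under which the class has small size.

\begin{theorem}\label{th:converse}
Let $\Pi$ be a class of deterministic policies and $\epsilon\le1/2$. Suppose an
$(m,\tau)$-search planner has regret at most $\epsilon$ against $\Pi$ in every POMDP with the
given $A$, $Z$ and $D$. Then there is a feature map of dimension at most $(m+1)|A|+1$
under which each $\pi\in\Pi$ has a representation with
\[
s\le W(m+1)|A|(1+\epsilon^2/\tau^2),\qquad \delta\le6W\epsilon
\]
in every such POMDP. Here $W$ is the number of edges of $\T$ on which $q^\pi$ is not
identically zero.
\end{theorem}

The proof follows the duality approach to correlational queries in agnostic
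learning; see \citet{GKK20} for a closely related result.

\section{Discussion}\label{sec:discussion}

Our guarantees hold in every POMDP, but they are useful only if a good policy is
small under the chosen kernel. The kernel is where domain knowledge enters, and
size can still be exponential in the horizon. Theorem~\ref{th:softmax} competes
within a trust region, not with the optimal policy, and we do not extend it to
large logits. As for DESPOT, our bounds concern the computed policy. They do not
cover an agent that discards it and replans after each step.

The running times are polynomials of high degree, and we report no experiments.
Low-rank approximations and heuristic search are natural ways to make the
algorithms practical. We also do not know whether the factor $D$ in the number of
rollouts can be removed.

\section{Conclusions}\label{sec:conclusions}

Regularized scenario-based planning does not depend on histories repeating. It
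extends to any kernel once policy size is read as the squared norm of the square
root of a realization plan. Measuring this size against a default policy makes the
planning time polynomial in the size. For bounded-energy softmax corrections with
small logits, this gives a global guarantee without assumptions on the environment.

\appendix
\section{Proofs}

We use the Golden--Thompson inequality \citep{Gol65,Tho65}: for real symmetric
matrices, $\tr e^{X+Y}\le\tr(e^Xe^Y)$. We apply it after fixing a complete run of an
algorithm, on the finite-dimensional span of all feature vectors used for the
operators in question during that run.

\subsection*{Proof of Lemma~\ref{lem:spectral} and Theorem~\ref{th:scenario}}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Fix an internal node $\alpha$. Take traces on the span of the $K$ vectors
$\Phi(h_\alpha)$ seen there, and let $\Psi=\sum_a\tr e^{S_{\alpha a}}$. Initially
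$\Psi\le|A|K$. In one round, let $P=\Phi(h_\alpha)\Phi(h_\alpha)^\top$ and
$m_a=\tr(e^{S_{\alpha a}}P)$. Since $P$ is a projection, $e^{cP}=I+(e^c-1)P$. By the
Golden--Thompson inequality, $\Psi$ increases by at most
\[
\sum_am_a(e^{c_{\alpha a}}-1)=\sum_am_a\Bigl(\frac{w_{\alpha a}}{w_\alpha}-1\Bigr)=0,
\]
because $w_\alpha=\sum_am_aw_{\alpha a}/\sum_am_a$. So $\Psi\le|A|K$ at the end, and every
eigenvalue of $S_{\alpha a}$ on the span is at most $\ln(|A|K)$. On the orthogonal
complement, $S_{\alpha a}$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scenario}]
Let $L=\ln(|A|K)$, and mark the quantities of round $j$ by a superscript. By
Lemma~\ref{lem:spectral},
\[
\sum_j\sum_eg^j_ec^j_e=\sum_e\tr(U_eS_e)\le sL .
\]
Since $q^\pi$ is a unit flow, the logarithms telescope:
\[
\sum_eq^{\pi,j}_ec^j_e=Y_j-\ln w^j_\emptyset,\qquad\text{where}\quad
Y_j=\sum_\sigma q^{\pi,j}_\sigma\ln(1+\eta R^j_\sigma).
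\]
All the numbers $w$ lie in $[1,1+\eta]$, so $|c^j_e|\le\eta$. Therefore
\begin{equation}\label{eq:pathwise}
\sum_j\bigl(Y_j-\ln w^j_\emptyset\bigr)\le sL+\eta\sum_j\sum_e|g^j_e-q^{\pi,j}_e| .
\end{equation}
The policy $\pi_j$ depends only on earlier scenarios. By \eqref{eq:flow}, the
conditional mean of $w^j_\emptyset$ given these scenarios is $1+\eta V(\pi_j)$. Hence
$\E\ln w^j_\emptyset\le\eta\,\E V(\pi_j)$. For $0\le x\le\eta$ we have
$\ln(1+x)\ge(1-\eta/2)x$, so $\E Y_j\ge\eta(1-\eta/2)V(\pi)$. Take expectations in
\eqref{eq:pathwise} and divide by $\eta K$. As $V(\hat\pi)=\frac1K\sum_jV(\pi_j)$, this
proves the first claim.

For the second, $\prod_jw^j_\emptyset/(1+\eta V(\pi_j))$ has mean one. By Markov's
inequality, with probability at least $1-\tau/2$,
\[
\sum_j\ln w^j_\emptyset\le\eta KV(\hat\pi)+\ln(2/\tau).
\]
By Jensen's inequality and $1/(1+x)\le1-(1-\eta)x$ on $[0,\eta]$, we have
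$\E e^{-Y_j}\le e^{-\eta(1-\eta)V(\pi)}$. The $Y_j$ are independent. So, with probability
at least $1-\tau/2$,
\[
\sum_jY_j\ge\eta(1-\eta)KV(\pi)-\ln(2/\tau).
\]
When $\delta=0$, the last term of \eqref{eq:pathwise} vanishes almost surely.
Substituting the two bounds completes the proof.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:round} and Theorem~\ref{th:rollout}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
A rollout selects each candidate with probability $1/K$. The policy $\pi_f$ selects
the played candidate with probability $F_t/(K\bar F_t)$. Thus
$V(\pi_f)=\E[r_{D-1}R]$, where $r_t=\prod_{i\le t}F_i/\bar F_i$ and $r_{-1}=1$. We have
\[
F_t-r_t=\frac{F_t}{\bar F_t}\,(\bar F_t-r_{t-1}).
\]
Condition on everything before the selection at step $t$, including the candidates.
The second factor is then fixed, and the first is positive with mean one. Hence
\[
\E(F_t-r_t)_+=\E(\bar F_t-r_{t-1})_+
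\le\E(\bar F_t-F_{t-1})_++\E(F_{t-1}-r_{t-1})_+ .
\]
By induction, $\E(F_{D-1}-r_{D-1})_+\le\sum_t\E(\bar F_t-F_{t-1})_+$. The claim follows
from $Rr_{D-1}\ge RF_{D-1}-(F_{D-1}-r_{D-1})_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rollout}]
The bound is trivial if $\delta>1$ or $s>K$, so assume otherwise. Let $s_t=\tr U_t$.
Then $0\le g_t\le s_t$. Since $\E_0g_t=\E_0\bar g_t$, the definition \eqref{eq:relerr} gives
$\E_0g_t\le1+\delta\le2$. For a rollout, define $G_t$, $\bar G_t$ and $J(g)$ from $g$ in the
same way as $F_t$, $\bar F_t$ and $J(f)$ from $f$. Write $J_j$ for $J$ on rollout $j$.

\emph{Telescoping.} Rearranging the sum gives
\begin{equation}\label{eq:tele}
\sum_{t=0}^{D-1}(v_{t+1}G_t-v_t\bar G_t)
=RG_{D-1}-\sum_{t=0}^{D-1}v_t(\bar G_t-G_{t-1})-v_0\ \ge\ J(g)-v_0 .
\end{equation}
With the algorithm's $f^j$ in place of $g$, equality holds, by the choice of $v_t$.

\emph{The potential.} At level $t$, take traces on the span $H_t$ of the at most $K^2$
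feature vectors seen there. Let $\Psi=\kappa\sum_t\tr e^{S_t}$. Initially $\Psi\le1$.
As $\|X_t\|\le\eta\le1/2$, the logarithm of $I+X_t$ is defined, and the Golden--Thompson
inequality gives
\[
\kappa\tr e^{S_t+\ln(I+X_t)}\le\kappa\tr\bigl(e^{S_t}(I+X_t)\bigr)
=\kappa\tr e^{S_t}+\eta(v_{t+1}F_t-v_t\bar F_t).
\]
Summing over levels and rounds, the final potential satisfies
\begin{equation}\label{eq:pot}
\Psi\le1+\eta\sum_j\bigl(J_j(f^j)-v^j_0\bigr).
\end{equation}

\emph{Comparison with $g$.} Let $\lambda_t$ be the largest eigenvalue of the final $S_t$
on $H_t$, and let $u_t\le s_t\le K$ be the trace of $U_t$ compressed to $H_t$. Then
$\tr(U_tS_t)\le u_t\lambda_t$. For $u\ge0$ and real $\lambda$, we have
$u\lambda\le\kappa e^\lambda+u\ln(u/\kappa)$. Consequently,
\begin{equation}\label{eq:up}
\sum_t\tr(U_tS_t)\le\Psi+s\ln(K/\kappa)=\Psi+s\ln(DK^3).
\end{equation}
On the other hand, $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Also
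$X_t^2\preceq2\eta^2(P_t+\bar P_t)$, because $(M-N)^2\preceq2M^2+2N^2$ for symmetric $M,N$,
and $0\preceq P_t,\bar P_t\preceq I$. Together with \eqref{eq:tele}, this gives
\begin{equation}\label{eq:down}
\sum_t\tr(U_tS_t)\ge\eta\sum_j\bigl(J_j(g)-v^j_0\bigr)
-2\eta^2\sum_j\sum_t(G^j_t+\bar G^j_t).
\end{equation}
Combine \eqref{eq:pot}--\eqref{eq:down}; the terms $v_0^j$ cancel. Take expectations,
using $\E G_t=\E\bar G_t\le2$, and apply Lemma~\ref{lem:round} to $f^j$, which is
independent of rollout $j$. We obtain
\begin{equation}\label{eq:almost}
\E V(\hat\pi)\ge\E J(g)-8\eta D-\frac{1+s\ln(DK^3)}{\eta K}.
\end{equation}

\emph{The value of $g$.} Given $h_t$, the difference $\bar G_t-\bar g_t$ is an average of $K$
independent centered variables. Since $\E_0g_t^2\le2s_t$,
\[
\E(\bar G_t-\bar g_t)_+=\tfrac12\E|\bar G_t-\bar g_t|\le\sqrt{s_t/(2K)} .
\]
Now use $V(\pi)=\E_0[\rho_{D-1}R]$, the definition \eqref{eq:relerr} and the
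Cauchy--Schwarz inequality:
\[
\E J(g)\ge V(\pi)-\delta-\sqrt{\frac{sD}{2K}}\ge V(\pi)-\delta-\eta D-\frac{s}{8\eta K}.
\]
Substitute this in \eqref{eq:almost} and note that
$1+s/8+s\ln(DK^3)\le3(s+1)\ln(2DK)$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:trees}}

\begin{proof}
(1) Let $\{\mathbf e_h\}$ be orthonormal. Put $\Phi(h_0)=\mathbf e_{h_0}$ and
$\Phi(h_t)=(\mathbf e_{h_t}+\mathbf e_{h_{t-1}})/\sqrt2$ for $t\ge1$. The decision at the root
costs size $1$. For $t\ge1$ and an ordinary action $a$, $q^\pi(h_t,a)$ indicates that
$h_t$ is an internal node with action $a$. For the hand-over action, it equals
\[
\mathbf 1[h_{t-1}\text{ is an internal node with action }a_{t-1}]
-\mathbf 1[h_t\text{ is an internal node}].
\]
On each edge, these functions have the form $\ip u{\Phi(h_t)}$, where $u$ is a sum of
distinct vectors $\pm\sqrt2\,\mathbf e_h$. They take values in $\{0,1\}$, so they equal
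their squares. Each internal node contributes at most three such vectors over all
edges. The size is at most $6|\pi|+1$.

(2) If $k$ has feature map $\Phi$, then $1/(2-k)=\sum_{i\ge0}2^{-i-1}k^i$ has the feature
map $\bigoplus_i2^{-(i+1)/2}\Phi^{\otimes i}$. In the latter, a product
$\prod_{l=1}^i\ip{u_l}{\Phi}$ is linear, with squared norm $2^{i+1}\prod_l\|u_l\|^2$.
Apply this to
\[
k(h_t,h'_t)=\frac1{t+1}\Bigl(1+\sum_{i=1}^tk_0(h_i,h'_i)\Bigr).
\]
Consider the linear approximation of a test on a prefix of $h_t$. Both it and one
minus it are linear for $k$, with squared norm at most $D(B^2+1)$. For each action node,
multiply the approximations of the test outcomes that lead to it. The product is
linear for $1/(2-k)$, with squared norm at most $2(2D(B^2+1))^d$. It lies in $[0,1]$ and
within $d\delta'$ of the indicator of reaching that node, so its square is within
$2d\delta'$. Each $q^\pi_e$ is the sum of these indicators over the action nodes whose
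path spells $e$. Summing over the $m$ nodes proves the claim.

(3) There is a polynomial of degree $\ell=O(\ln(1/\delta')/\mu)$ that maps $[-1,1]$ into
$[0,1]$ and is within $\delta'$ of $\mathbf 1[x>0]$ when $\mu\le|x|\le1$; see, e.g.,
\citet{GSLW19}. Its coefficients are $e^{O(\ell)}$ in absolute value, as is seen by
expanding it in Chebyshev polynomials. Evaluate it at $\ip u{\Phi_0(h)}$ and use the
feature map from part~2.

(4) The space of a Gaussian kernel is dense in $L^2$ of every probability measure on
a Euclidean space \citep[Section~4.6]{SC08}. Fix $\pi$ and $\omega>0$. For each edge, choose
$\psi_e$ in this space within $L^2$-distance $\omega$ of $\sqrt{q^\pi_e}$. The squares
$\psi_e^2$ form a representation of finite size and error at most
$|\T|\,\omega(2+\omega)$. Apply Theorem~\ref{th:scenario}, let $K\to\infty$, and then let
$\omega\to0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:softmax}}

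\begin{proof}
Let $\ell=\lceil\log_2(22e^{4\Lambda}/\epsilon)\rceil$.

\emph{The feature map.} For $\vartheta\in\mathbb C^n$ near $0$, define
\[
\mathcal A_t(\vartheta)=\prod_{i\le t}
\frac{e^{\ip\vartheta{\xi(h_i,a_i)}/2}}
{\bigl(\sum_a\pi_0(a\mid h_i)\,e^{\ip\vartheta{\xi(h_i,a)}}\bigr)^{1/2}},
\]
with the bilinear pairing and the principal square root. For real $\theta$, the same
formula gives $\mathcal A_t(\theta)=\sqrt{\rho_t}$ for the policy $\pi_\theta$. On the
polydisc $|\vartheta_l|\le1/(8nD)$, each pairing has modulus at most $b=1/(8D)$. Each sum
in a denominator is then within $2b$ of $1$. So $\mathcal A_t$ is analytic there, and
$|\mathcal A_t|\le(e^{b/2}(1-2b)^{-1/2})^D\le2$. By Cauchy's estimate, each Taylor
coefficient of degree at most $\ell$ has modulus at most $2(8nD)^\ell$. These coefficients
are real, and there are $M\le(n+1)^\ell$ of them. Let $\Phi(h_t,a_t)$ be their vector,
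divided by $2\sqrt M(8nD)^\ell$ and padded to unit length. Arithmetic on truncated power
series computes it in time $D|A|\operatorname{poly}(M)$.

Fix $\theta\in\Theta(B,\Lambda)$. Let $\psi_t$ be the Taylor polynomial of degree $\ell$ of
$\mathcal A_t$, evaluated at $\theta$, and let $g_t=\psi_t^2$. Then $\psi_t$ is linear in
$\Phi(h_t,a_t)$, with coefficients proportional to the monomials in $\theta$. This is a
relative representation of $\pi_\theta$ of size
\[
s\le4DM^2(8nDB)^{2\ell}=(2nDB)^{O(\ell)} .
\]
We show below that its error is at most $\epsilon/2$. Theorem~\ref{th:rollout}, with
$\eta=\epsilon/(36D)$ and a suitable $K=(2nDB)^{O(\ell)}$, then gives the result. Neither
$\Phi$, $\eta$ nor $K$ depends on $\theta$.

\emph{One step.} Fix $h_t$ with $\beta=\beta_\theta(h_t)\le1/2$. Let $u(a)$ be
$\ip\theta{\xi(h_t,a)}$ minus its mean under $\pi_0(\cdot\mid h_t)$. Then $|u|\le\beta$, and $u$
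has variance at most $\beta^2/4$. For complex $|\zeta|\le2$, put
$N(\zeta)=\sum_a\pi_0(a\mid h_t)e^{\zeta u(a)}$. Since $|e^y-1-y|\le(e-2)|y|^2$ for
$|y|\le1$,
\[
|N(\zeta)-1|\le x:=(e-2)\beta^2<0.18 .
\]
So $p_t(\zeta)=e^{\zeta u(a_t)/2}N(\zeta)^{-1/2}$ is analytic near the closed disc of radius
$2$. It has real Taylor coefficients, and $p_t(1)^2=(d\pi_\theta/d\pi_0)(a_t\mid h_t)$. For
$|\zeta|,|\zeta'|\le2$, define
\[
\Delta_t(\zeta,\zeta')=\E_0[p_t(\zeta)p_t(\zeta')\mid h_t]-1
=\frac{N((\zeta+\zeta')/2)}{N(\zeta)^{1/2}N(\zeta')^{1/2}}-1 .
\]
Expanding the last expression in powers of the three differences $N-1$, and
bounding each term by its modulus, gives
\begin{equation}\label{eq:Delta}
|\Delta_t(\zeta,\zeta')|\le\frac{1+x}{1-x}-1\le\lambda_t:=2\beta_\theta(h_t)^2,
\qquad \Delta_t(1,1)=0 .
\end{equation}
Almost surely, $\lambda_t\le1/2$ and $\sum_t\lambda_t\le2\Lambda$.

\emph{Many steps.} Let $\mathcal P_t(\zeta)=\prod_{i\le t}p_i(\zeta)$ and $\mathcal P_{-1}=1$.
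Centering $u$ multiplies each numerator and its denominator by the same factor, so
$\mathcal P_t(\zeta)=\mathcal A_t(\zeta\theta)$ near $\zeta=0$. Hence $\psi_t$ is the sum of the
coefficients of $\zeta^0,\dots,\zeta^\ell$ in $\mathcal P_t$. Fix $|\zeta|=2$ and put
$Y_t=|\mathcal P_t(\zeta)|^2\exp(-2\sum_{i\le t}\lambda_i)$, so that $Y_{-1}=1$. By
\eqref{eq:Delta} with $\zeta'=\bar\zeta$,
\[
\E_0[Y_t\mid h_t]\le(1+\lambda_t)e^{-2\lambda_t}\,Y_{t-1}\le(1-\lambda_t/2)\,Y_{t-1}.
\]
Summing over $t$ gives $\E_0Y_{D-1}+\frac12\sum_t\E_0[\lambda_tY_{t-1}]\le1$. Since
$Y_t\ge e^{-4\Lambda}|\mathcal P_t(\zeta)|^2$,
\begin{equation}\label{eq:energy}
\E_0|\mathcal P_{D-1}(\zeta)|^2\le e^{4\Lambda},\qquad
\sum_t\E_0\bigl[\lambda_t|\mathcal P_{t-1}(\zeta)|^2\bigr]\le2e^{4\Lambda}.
\end{equation}

\emph{Error at the last step.} By Cauchy's formula on $|\zeta|=2$, Minkowski's inequality
and \eqref{eq:energy}, the coefficient of $\zeta^i$ in $\mathcal P_{D-1}$ has $L^2$-norm at
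most $2^{-i}e^{2\Lambda}$. So $\psi_{D-1}$ is within $L^2$-distance
$\omega=2^{-\ell}e^{2\Lambda}\le1$ of $\mathcal P_{D-1}(1)=\sqrt{\rho_{D-1}}$, which has norm
one. It follows that
\[
\E_0|g_{D-1}-\rho_{D-1}|\le\omega(2+\omega)\le3\cdot2^{-\ell}e^{4\Lambda}.
\]

\emph{Error in conservation.} Consider
\begin{align*}
\Gamma_t(\zeta,\zeta')
&=\E_0[\mathcal P_t(\zeta)\mathcal P_t(\zeta')\mid h_t]
-\mathcal P_{t-1}(\zeta)\mathcal P_{t-1}(\zeta')\\
&=\mathcal P_{t-1}(\zeta)\,\mathcal P_{t-1}(\zeta')\,\Delta_t(\zeta,\zeta'),
\end{align*}
and let $\Gamma_t^{i,i'}$ be its Taylor coefficients. By the first line, the coefficients
with $i,i'\le\ell$ sum to $\bar g_t-g_{t-1}$. By the second line and \eqref{eq:Delta}, all the
coefficients sum to $\Gamma_t(1,1)=0$. Let $\operatorname{avg}$ denote the average over
$|\zeta|=|\zeta'|=2$. Cauchy's formula now gives
\[
|\bar g_t-g_{t-1}|\le\sum_{\max(i,i')>\ell}|\Gamma_t^{i,i'}|
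\le\sum_{\max(i,i')>\ell}2^{-i-i'}\operatorname{avg}|\Gamma_t|
\le4\cdot2^{-\ell}\operatorname{avg}|\Gamma_t| .
\]
We also have
$|\Gamma_t|\le\frac12\lambda_t(|\mathcal P_{t-1}(\zeta)|^2+|\mathcal P_{t-1}(\zeta')|^2)$. So
\eqref{eq:energy} yields $\sum_t\E_0|\bar g_t-g_{t-1}|\le8\cdot2^{-\ell}e^{4\Lambda}$. The
total error is at most $11\cdot2^{-\ell}e^{4\Lambda}\le\epsilon/2$.
\end{proof}

\subsection*{Proof of Propositions~\ref{prop:samples} and~\ref{prop:hard}}

\begin{proof}[Proof of Proposition~\ref{prop:samples}]
This is the usual hypercube argument for classification. Let
$b=\min\{\frac14,\sqrt{m/(32K)}\}$, and index the family by $y\in\{0,1\}^m$. The first action
has no effect. The observation $z$ is uniform on $\{1,\dots,m\}$, a hidden bit equals $y_z$
with probability $\frac12+b$, and the second action earns $1$ if it equals the hidden bit.
Acting uniformly and then playing $y_z$ is optimal. Use a constant feature at the first
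step, and $\mathbf e_z$ or $\mathbf e_{(z,a)}$ at the second. The two sizes are then $m+1$
and $2m+1$.

A scenario reveals one pair of an observation and a bit. Flipping $y_z$ changes the law
of $K$ scenarios by Kullback--Leibler divergence at most $16b^2K/m\le\frac12$, and hence by
total variation at most $\frac12$. For uniformly random $y$, the output policy therefore
fails to play $y_z$ with probability at least $\frac14$. Each failure costs $2b$ in
expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
In both parts, actions are $\pm1$ and $\pi_0$ is uniform. The first action has no effect and
has zero features.

(1) Given a graph on $n$ vertices, none isolated, draw a uniform edge and show its
endpoints as $z_1$ and $z_2$. The reward is $\mathbf 1[a_1\ne a_2]$. Let
$\xi(h_t,a)=a\,\mathbf e_{z_t}$. Then $\Theta(1,\frac12)=[-\frac14,\frac14]^n$. Give each vertex $v$ an
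independent random sign with mean $\tanh\theta_v/\tanh\frac14$, and let $c(\theta)$ be the
expected fraction of edges cut. Then
\[
V(\pi_\theta)=\tfrac12+\tanh^2(\tfrac14)\,\bigl(c(\theta)-\tfrac12\bigr).
\]
The maximum of $c$ is the maximum cut fraction, which is NP-hard to approximate within a
small additive constant \citep{Has01}.

(2) This is the statistical query argument for parities \citep{Kea98}. Let
$z_1,\dots,z_d$ be independent and uniform on $\{\pm1\}^r$. For an index tuple
$I=(i_1,\dots,i_d)$, let the reward be $\frac12(1+\prod_{t=1}^da_tz_t(i_t))$. Let $\xi(h_t,a)$
contain $az_t$ in its $t$-th block and zeros elsewhere. Setting $\theta=\frac14$ on the
coordinates $(t,i_t)$, and zero elsewhere, gives a point of $\Theta(1,d/4)$ with value
$\frac12+2\epsilon$.

The exact answer to a query $Q$ is half the Fourier coefficient, at the character
$\prod_tz_t(i_t)$, of the function $\sum_\sigma Q_\sigma\prod_{t\ge1}a_t$ of the observations.
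This function is bounded by $1$. By Parseval's identity, the answer $0$ is invalid for at
most $1/(4\tau^2)$ tuples $I$. Run the planner with all answers $0$. By the same argument
applied to its realization plan, the output has value at least $\frac12+\epsilon$ for at most
$1/(4\epsilon^2)$ tuples. Success for all $r^d$ tuples requires
$m/(4\tau^2)+1/(4\epsilon^2)\ge r^d$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:converse}}

\begin{proof}
Run the planner once, answering $0$ to every query. Let $Q^1,\dots,Q^m$ be its queries,
padded with zero queries if necessary, and let $\pi'$ be its output. Fix $z^*\in Z$.
For an edge $e=\alpha a$ with $|\alpha|=t$, identify the histories at $\alpha$ with their
observation sequences $x\in Z^t$. Define $b^0_e(x)=q^{\pi'}_e(x)$. For $i\ge1$, let $b^i_e(x)$
be the sum of $Q^i_\sigma$ over the leaves $\sigma$ extending $e$, when the observations are
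$x,z^*,z^*,\dots$ regardless of the actions. All these numbers lie in $[-1,1]$. Let
$\Phi$ at $\alpha$ be the vector $(b^i_{\alpha a}(x))_{i,a}/\sqrt{(m+1)|A|}$, padded to unit length.

Fix $\pi\in\Pi$ and an edge $e$. For $y\in\mathbb R^{Z^t}$ with $\|y\|_1\le1$, build a POMDP as
follows. With probability $|y(x)|$, the hidden state holds $x$ and $Y=\operatorname{sign}y(x)$.
With the remaining probability, it holds an arbitrary $x$ and $Y=0$. The observations are
$x,z^*,z^*,\dots$. The reward is $\frac12(1+Y)$ if the action sequence begins with $e$, and
$\frac12$ otherwise. A policy with realization plan $q$ has value $\frac12+\frac12\ip y{q_e}$,
and the exact answer to $Q^i$ is $\frac12\ip y{b^i_e}$.

If $|\ip y{b^i_e}|\le2\tau$ for all $i\ge1$, the zero answers are valid. The planner's
guarantee then gives $\ip y{q^\pi_e-b^0_e}\le2\epsilon$. By linear programming duality, there is
$c\in\mathbb R^m$ with
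\[
\Bigl\|q^\pi_e-b^0_e-\sum_ic_ib^i_e\Bigr\|_\infty+2\tau\|c\|_1\le2\epsilon .
\]
The function $\psi_e=b^0_e+\sum_ic_ib^i_e$ is linear in $\Phi$, with squared norm at most
$(m+1)|A|(1+\epsilon^2/\tau^2)$. Since $q^\pi_e$ takes values in $\{0,1\}$, we have
$|\psi_e^2-q^\pi_e|\le2\epsilon(2+2\epsilon)\le6\epsilon$ everywhere. Use $g_e=\psi_e^2$ on the $W$
edges where $q^\pi$ is not identically zero, and $g_e=0$ on the others.
\end{proof}

\end{document}
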